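# Instability of the Optimized Space-Time Multigrid Algorithm for Small τ/h², and a Stabilizing Prolongation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudet-Dumas, Gander and Pogoželskytė proposed to coarsen Space-Time Multigrid by four in time and two in space, which keeps $\sigma=\tau/h^2$ fixed, and computed the damping parameter $\omega^*$ that is optimal for the smoother. We ask whether these two choices can be combined on more than two levels. We work with the one-dimensional heat equation and Backward Euler, in the periodic setting of Local Fourier Analysis. First, we show that for every number $\nu$ of smoothing steps, the V-cycle and the W-cycle with enough levels diverge when $\sigma$ is small. Second, we characterize the transfer operators in time for which the V-cycle is stable on spatially constant errors under every level-dependent choice of smoothing. Third, we prove that with piecewise constant prolongation in time, the V-cycle converges on any number of levels whenever $\nu\sigma$ is below an absolute constant. On each fixed hierarchy its convergence factor is then $1-2\nu\sigma+O(\sigma^2)$, as the smoothing analysis predicts.

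## 1 Introduction

Space-time multigrid methods solve for all time steps of a parabolic problem at once, and so make the time direction available for parallelism [1, 2]. The Space-Time Multigrid algorithm (STMG) of Gander and Neumüller [2] uses a damped block-Jacobi smoother, whose quality depends on the ratio $\sigma=\tau/h^2$.

Chaudet-Dumas, Gander and Pogoželskytė [3] coarsen from $(\tau,h)$ directly to $(4\tau,2h)$, so that every level has the same $\sigma$. They also determine the damping parameter $\omega^*(\sigma)$ that minimizes the smoothing factor. As $\sigma\to0$, it makes the smoother twice as efficient as the usual value $1/2$. Their coarsening is motivated by deep hierarchies, but is analyzed on two levels. Does the gain from $\omega^*$ survive when more levels are added?

Two-level results are known to be an imperfect guide to multilevel behavior. This has been studied for Multigrid Reduction-in-Time in [4, 5], and Wong [6] gives cell-centered elliptic examples in which the V-cycle diverges while the W-cycle converges. In the positive direction, Southworth and Manteuffel [7] construct transfer operators that make a nonsymmetric coarse-grid correction an orthogonal projection. Nabben and Rooch [8] extend McCormick's V-cycle bound [9] to that situation. Their results do not cover the heat equation as treated in [3], where the coarse operators are rediscretized and the correction is not a projection.

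We answer the question in three steps, for periodic problems.

1. With the components of [3], the V-cycle and the W-cycle on enough levels diverge for every $\nu$ once $\sigma$ is small (Theorem 1). For the V-cycle, four grids are enough unless $8$ divides $\nu$. For the initial-boundary value problem, the V-cycle then amplifies some errors by a factor that is unbounded under mesh refinement (Corollary 1).
2. The cause lies in the transfer operators in time. On spatially constant errors, the V-cycle is stable under all level-dependent choices of smoothing if and only if their symbols satisfy a positivity condition (Theorem 2). No consistent pair with restriction proportional to the transposed prolongation satisfies it.
3. Piecewise constant prolongation with full weighting satisfies the condition. If $\nu\sigma$ is small, this pair makes the V-cycle for the full heat equation converge at every depth (Theorem 3). On each fixed hierarchy it recovers the factor two as $\sigma\to0$ (Theorem 4).

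One-sided transfers are not new: they appear in [1], and for conservation laws in [10]. Our contribution on this point is the exact criterion and the convergence proof. We do not prove that the convergence factor stays away from $1$ uniformly in the hierarchy.

Sections 2 and 3 describe the problem and the algorithm. Section 4 reduces the spectrum of the V-cycle to a scalar recursion. Section 5 proves the instability, and Section 6 treats the transfer operators.

## 2 Model problem

We consider $\partial_tu=\partial_{xx}u+f$ on $(0,1)\times(0,t_f)$, discretized by centered differences and Backward Euler. After multiplication by $\tau$, the system matrix is

$$
L=T+A,\qquad T=I-Z,
$$

where $(Zu)_{n,j}=u_{n-1,j}$ and $(Au)_{n,j}=\sigma(2u_{n,j}-u_{n,j-1}-u_{n,j+1})$.

Except in Corollary 1, the grid has $N_t\times N_x$ points and is periodic in both directions. We work with functions of mean zero, on which $L$ is invertible. Norms and adjoints refer to the mean-square inner product, and $\rho$ denotes the spectral radius.

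## 3 Space-Time Multigrid

Level $k=0,\dots,J$ has steps $(4^k\tau,2^kh)$, where $J\ge1$, $4^J\mid N_t$ and $2^J\mid N_x$. The stencil of $L$ is the same on all levels.

### 3.1 Smoothing

The block-Jacobi smoother is $S=I-\omega(I+A)^{-1}L$ with $\omega\in(0,1]$. We use $\nu_1$ pre-smoothing and $\nu_2$ post-smoothing steps, and put $\nu=\nu_1+\nu_2\ge1$.

By [3, Theorem 1], the smoothing factor is minimized by $\omega^*=1/2$ if $\sigma>\frac12(\sqrt2-2+\sqrt{2-\sqrt2})\approx0.09$, and otherwise by

$$
\omega^*=\frac{\sqrt2\beta^2-2\beta}{(\sqrt2-1)\beta^2-2\beta+1},\qquad \beta=1+2\sigma .
$$

In particular,

$$
1-\omega^*=\frac{4\sigma}{2-\sqrt2}+O(\sigma^2). \tag{1}
$$

The smoothing factor is $1-2\sigma+O(\sigma^2)$ for $\omega^*$, and $1-\sigma+O(\sigma^2)$ for $\omega=1/2$.

### 3.2 Transfer operators

The prolongation $P$ and the restriction $R$ are tensor products. In space we always use linear interpolation and full weighting. In time we mainly consider two choices:

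- the *standard transfers* of [3], which are linear interpolation and full weighting;
- the *modified transfers*, which are full weighting and the prolongation $(Pv)_{4l+i}=v_l$ for $i=0,1,2,3$.

### 3.3 Coarse-grid solve

Put $\Pi=4L^{-1}RL$, where $L^{-1}$ acts on the coarser level and the factor $4$ accounts for its time step. The error propagation operators are $E_J=0$ and

$$
E_k=S^{\nu_2}\big[I-P(I-E_{k+1}^{\gamma})\Pi\big]S^{\nu_1}, \tag{2}
$$

with $\gamma=1$ for the V-cycle and $\gamma=2$ for the W-cycle.

## 4 Analysis techniques

The mode $(\theta,\xi)\in(-\pi,\pi]^2$ is the function $e^{i(n\theta+j\xi)}$. The mode $(0,0)$ is excluded on every level. We write $c=\cos(\xi/2)$ and $s=\sin(\xi/2)$. The symbol of $A$ is $z=4\sigma s^2$, and the other symbols are denoted like their operators:

$$
T=1-e^{-i\theta},\quad L=T+z,\quad S=1-aL,\quad a=\frac{\omega}{1+z},\quad D=S^\nu .
$$

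Note that $2\operatorname{Re}T=|T|^2$.

The *parent* of $(\theta,\xi)$ is the mode $(4\theta,2\xi)$, modulo $2\pi$, on the next coarser level. A tilde marks quantities evaluated at the parent. Each coarse mode has eight *children*, formed from four time frequencies and two space frequencies. The two space frequencies exchange $c^2$ and $s^2$. Let

$$
g(\theta)=\tfrac14\sum_{l=0}^3e^{il\theta}=e^{3i\theta/2}d(\theta),\qquad d(\theta)=\cos(\theta/2)\cos\theta .
$$

Then

$$
\tilde T=4\bar gT,\qquad \tilde z=4c^2z,\qquad \sum|g|^2=1, \tag{3}
$$

where the sum is over the four time frequencies.

The restriction maps a mode to $r(\theta)c^2$ times its parent. The prolongation maps a mode to the sum of its children with coefficients $p(\theta)c^2$. The standard transfers have $p=r=|g|^2$. The modified ones have $p=\bar g$ and $r=|g|^2$. We give each child the *weight*

$$
w=4p\,r\,c^4L/\tilde L,
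$$

which is the product of the symbols of $P$ and $\Pi$. Modes whose parent would be $(0,0)$ are annihilated by $R$ and need no weight.

**Lemma 1.** *Consider the V-cycle, with $\nu$ and $\omega$ possibly depending on the level. For $\lambda\in\mathbb C$, put $M'=D/(D-\lambda)$ on level $0$. On the following levels define*

$$
\tilde M=\sum_{\rm children}wM',\qquad M'=\frac{DM}{1-(1-D)M}. \tag{4}
$$

*If no denominator vanishes on levels $0,\dots,J-1$, then*

$$
\det(\lambda-E_0)=\prod_{\text{level }0}(\lambda-D)\ \prod_{k=1}^{J-1}\prod_{\text{level }k}\big(1-(1-D)M\big)\ \prod_{\text{level }J}(1-M). \tag{5}
$$

*In particular, the spectrum depends only on the numbers $w$ and $D$.*

*Proof.* The operators $K_k=I-E_k$ satisfy $K_J=I$ and $K_k=I-D+S^{\nu_2}PK_{k+1}\Pi S^{\nu_1}$. Let $M$ be diagonal in the Fourier basis. The identity $\det(I-XY)=\det(I-YX)$ gives

$$
\det(I-MK_k)=\det\big(I-(I-D)M\big)\,\det\big(I-\Pi M'P\,K_{k+1}\big).
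$$

The operator $\Pi M'P$ is again diagonal, with symbol $\tilde M$. In the same way, $\det(\lambda-E_0)=\det(\lambda-D)\det(I-\Pi M'PK_1)$. Iterating gives (5). The last claim follows because no denominator vanishes for large $|\lambda|$. ∎

The same proof applies on the invariant subspaces $\xi=0$, $\theta=0$ and $\theta\ne0$.

In the variable $y=1-1/M$, the second map in (4) is $y\mapsto y/D$. It is therefore the $\nu$-fold iterate of the map with $S$ in place of $D$, and its denominator is the product of their denominators. We call one such iterate a *step*.

## 5 Analysis of the optimized cycle

By (1), $\omega^*\to1$ as $\sigma\to0$. For $\omega=1$ and $\xi=0$, the smoother is just the shift $Z$. We look for frequencies on which this shift has no effect on the deeper levels. We write $\nu^{(j)}$ for the number of smoothing steps on level $j$.

**Lemma 2.** *Let $\omega=1$ and $\xi=0$, and assume $r(\pm\pi/2)=r(\pi)=0$. Let $\varphi$ be a time frequency on level $1$, and put $\varphi_j=4^{j-1}\varphi$. Suppose that for some $1\le k<J$,*

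$$
\varphi_k\in\{\pm\pi/2,\pi\}\pmod{2\pi},\qquad e^{-i\gamma\nu^{(j)}\varphi_j}=1\quad(2\le j\le k).
$$

*Then the four children of $(\varphi,0)$ with $\xi=0$ span an invariant subspace, on which*

$$
E_0=Z^{\nu_2}\big[I-(1-\eta)P\Pi\big]Z^{\nu_1},\qquad \eta=e^{-i\gamma\nu^{(1)}\varphi}. \tag{6}
$$

*Proof.* The mode $\varphi_k$ is annihilated by $\Pi$, so $E_k$ multiplies it by $e^{-i\nu^{(k)}\varphi_k}$. If $E_{j+1}^\gamma$ fixes the mode $\varphi_{j+1}$, then by (2) the operator $E_j$ multiplies the mode $\varphi_j$ by $e^{-i\nu^{(j)}\varphi_j}$. By downward induction, $E_1^\gamma$ multiplies the mode $\varphi$ by $\eta$. ∎

**Theorem 1.** *For every integer $b\ge0$ there are $\varepsilon_b>0$ and $\varrho_b>1$ with the following property. Consider the periodic V-cycle or W-cycle with the standard transfers and the same $\nu_1,\nu_2,\omega$ on all levels. Write $\gamma\nu=2^bn$ with $n$ odd. If*

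$$
J\ge2+\lceil b/2\rceil\qquad\text{and}\qquad\nu(1-\omega)\le\varepsilon_b,
$$

*then $\rho(E_0)\ge\varrho_b$ for every $\sigma>0$. In particular, for such $J$ the cycle with $\omega=\omega^*$ diverges whenever $\nu\sigma$ is below a constant depending only on $b$.*

*Proof.* We restrict to $\xi=0$, where $\sigma$ plays no role. By (3), $\Pi$ has symbol $g$ there, so

$$
(\Pi u)_l=\tfrac14(u_{4l}+u_{4l+1}+u_{4l+2}+u_{4l+3}).
$$

Let $\kappa_l$ be the symbol of $\Pi Z^lP$ at the coarse frequency $\varphi$, and put $\zeta=e^{i\varphi}$. Averaging the linear interpolant gives

$$
\kappa_0=\frac{5+3\zeta}{8},\quad \kappa_1=\frac{\zeta^{-1}+12+3\zeta}{16},\quad \kappa_2=\frac{3\zeta^{-1}+12+\zeta}{16},\quad \kappa_3=\frac{3\zeta^{-1}+5}{8},
$$

and $\kappa_{l+4}=\zeta^{-1}\kappa_l$.

Let first $\omega=1$. Every odd multiple $\varphi$ of $\pi/2^{b+1}$ satisfies the assumptions of Lemma 2, with $k=1+\lceil b/2\rceil$ and $\eta=\pm i$. We distinguish two cases.

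*(i) $b\ge1$ or $n\equiv1\pmod4$.* Take $\varphi=\pi/2^{b+1}$ if $n\equiv1$, and $\varphi=3\pi/2^{b+1}$ if $n\equiv3$. Then $\eta=-i$ and $0<\varphi\le3\pi/4$. The determinant of (6) has squared modulus

$$
|1-(1+i)\kappa_0|^2=\frac{13+3\cos\varphi+12\sin\varphi}{16}. \tag{7}
$$

This exceeds $1$ because $0<\tan(\varphi/2)<4$. Hence (6) has an eigenvalue outside the closed unit disc.

*(ii) $b=0$ and $n\equiv3\pmod4$.* Here $\gamma=1$. Take $\varphi=\pi/2$, so that $\eta=i$. On the four children we have $Z^4=-i$, so it is enough to treat $\nu=3$. Put $Y=Z^3$. Then $\det(\lambda-Y)=\lambda^4-i$ and

$$
(\lambda-Y)^{-1}=\frac{\lambda^3+\lambda^2Y+\lambda Y^2+Y^3}{\lambda^4-i}.
$$

Since $P\Pi$ has rank one on this subspace, the characteristic polynomial of (6) is

$$
\begin{aligned}
\chi(\lambda)&=\lambda^4-i+(1-i)(\kappa_3\lambda^3+\kappa_6\lambda^2+\kappa_9\lambda+\kappa_{12})\\
&=\tfrac18\big[8\lambda^4+(2-8i)\lambda^3-(7+5i)\lambda^2-(7-5i)\lambda+2\big].
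\end{aligned}
$$

If all four roots $\lambda_l$ were in the closed unit disc, we would have $\sum_l\operatorname{Re}(1+\lambda_l)^{-1}\ge2$. But this sum equals

$$
-\operatorname{Re}\frac{\chi'(-1)}{\chi(-1)}=\operatorname{Re}\frac{19+9i}{8-2i}=\frac{67}{34}<2 .
$$

It remains to vary $\omega$. Let $\mathcal U$ be spanned by the $4^k$ fine modes $(\theta,0)$ with $4^k\theta\equiv\varphi_k$. Since $R$ annihilates $\varphi_k$, this space is invariant for every $\omega$, and $E_0|_{\mathcal U}$ is independent of $J$ and of the grid.

For fixed $b$ and $\omega=1$, only finitely many matrices $E_0|_{\mathcal U}$ occur, because $\nu_1$ and $\nu_2$ matter only modulo $4^{k+1}$. Each has spectral radius greater than $1$. On $\xi=0$ we have $\|S^l-Z^l\|\le2l(1-\omega)$, so changing $\omega$ moves the matrix by at most $C_b\nu(1-\omega)$. Continuity of the spectral radius gives $\varepsilon_b$ and $\varrho_b$. The last claim follows from (1). ∎

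**Remark 1.** The theorem covers the choice $\nu_1=\nu_2=3$ of [3] on four or more grids. For $\nu_1=\nu_2=2$, $\gamma=1$ and $\varphi=5\pi/8$, the shift $Z^\nu$ in (6) is a scalar. Formula (7) then gives an eigenvalue of modulus $1.197\ldots$ at $\omega=1$. On two levels, the same cycle has only eigenvalues of modulus $1$ and $|1-\kappa_0|\le3/4$ on $\xi=0$.

**Remark 2.** The V-cycle with $\nu=1$ and $J\ge2$ diverges also for $\omega=1/2$, for every $\sigma$. Indeed, on the children of $\varphi=\pi/2$, the operator $2E_0-I$ is similar to $Z-(1+i)SP\Pi$. As in case (ii), its eigenvalues are the roots of

$$
F(x)=16x^4+(7+15i)x^3+(12+12i)x^2+(15+7i)x+16+16i .
$$

At $x_0=0.52-1.317i$ one has $|F|<0.1$ and $|F'|>75$. Some root therefore lies within $4|F/F'|<0.006$ of $x_0$. Since $|x_0+1|>2.011$, we get $\rho(E_0)>1.002$.

The growth is not an artifact of periodicity.

**Corollary 1.** *Fix $\sigma,\omega,\nu_1,\nu_2$ satisfying the assumptions of Theorem 1 with $\gamma=1$. Let $E$ be the V-cycle for the initial value problem with Dirichlet conditions, with stencils truncated at the boundary and any admissible $J\ge2+\lceil b/2\rceil$. For each $\varrho\in[1,\varrho_b)$ there is $C>0$ such that, for all small $\tau$,*

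$$
\sup_{l\ge0}\varrho^{-l}\|E^l\|\ge\frac1{C\tau}.
$$

*Proof.* Let $v\in\mathcal U$ be an eigenvector with eigenvalue $|\lambda|\ge\varrho_b$. Choose $0\ne\psi\in C_c^\infty(0,t_f)$ and put $u_{n,j}=\psi(n\tau)v_n\sin(\pi jh)$. Then $\|u\|$ tends to a positive limit as $\tau\to0$.

The sine is an eigenvector of $A$ with eigenvalue $O(\tau)$, and restriction maps it to a multiple of the coarse sine. The smoothed residual on level $k$ is therefore the product of $e^{in\varphi_k}$, the sine, and a bounded finite combination of translates of $\psi$. Since $r$ has a double zero at $\varphi_k$, the residual passed to level $k+1$ is $O(\tau^2)$.

We have $\|S\|,\|P\|,\|R\|\le1$, and $\|L^{-1}\|\le N_t4^{-J}$ on level $J$. So the cycle on level $k+1$ maps residuals to corrections with norm at most $\nu\sum_{j<J}4^j+N_t=O(1/\tau)$. The levels beyond $k$ thus contribute $O(\tau)$ to $Eu$.

The rest of the cycle consists of a fixed number of bounded operations. Up to $O(\tau)$, each acts on $v$ as in the periodic case and leaves the factor $\psi(t)\sin(\pi x)$ unchanged. Hence $\|(E-\lambda)u\|=O(\tau)$. If the supremum in the statement is a finite number $B$, the Neumann series gives $\|(\lambda-E)^{-1}\|\le B/(|\lambda|-\varrho)$. The claim follows. ∎

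The corollary does not exclude eventual convergence on one fixed mesh.

## 6 Comparison of different transfer operators

### 6.1 A stability criterion

We call transfers in time *consistent* if $p$ and $r$ are trigonometric polynomials that equal $1$ at $0$ and vanish at $\pm\pi/2$ and $\pi$. On $\xi=0$ the weight is then the trigonometric polynomial $w=pr/\bar g$.

**Theorem 2.** *For consistent transfers in time, the following are equivalent.*

*(i) For every periodic hierarchy and every level-dependent choice of $\nu\ge1$ and $\omega\in(0,1]$, the V-cycle has spectral radius at most $1$ on $\xi=0$.*

*(ii) For all $\theta$,*

$$
w(\theta)\ge0\qquad\text{and}\qquad\sum_{l=0}^3w(\theta+l\pi/2)\le1 .
$$

*Proof.* Assume (ii) and let $|\lambda|>1$. The half-plane $\operatorname{Re}M<1/2$ is the set $|y|>1$, including $y=\infty$. It contains all $M'$ on level $0$. Since $|D|\le1$, it is preserved by $y\mapsto y/D$, and $1-(1-D)M$ does not vanish on it. By (ii), it is also preserved by the sum in (4). So no factor in (5) vanishes.

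Assume (i). We apply Lemma 2 with $\varphi=2\pi l/4^k$ for odd $l$, with $\nu^{(0)}=1$, and with $\nu^{(j)}=4^k$ for $j\ge2$. As $\nu^{(1)}$ varies, $\eta$ runs through all $4^k$-th roots of unity. The resulting pairs $(e^{i\varphi},\eta)$ are dense in the torus.

Let $\theta_0,\dots,\theta_3$ be the children of $\varphi$, and put $D_l=e^{-i\theta_l}$. The characteristic polynomial of (6) is

$$
\big(1-(1-\eta)G(\lambda)\big)\prod_l(\lambda-D_l),\qquad G(\lambda)=\sum_lw(\theta_l)\frac{D_l}{D_l-\lambda}.
$$

By (i) and continuity, it has no root with $|\lambda|>1$, for any $\varphi$ and any $|\eta|=1$. The numbers $1/(1-\eta)$ fill the line with real part $1/2$, so $G$ avoids this line on $|\lambda|>1$. Since $G(\infty)=0$, we have $\operatorname{Re}G<1/2$ there.

We finish with the classical argument for functions with values in a half-plane. For $|\lambda|>1$ near $D_l$, the fraction $D_l/(D_l-\lambda)$ takes all large values with real part below $1/2$. The other three terms stay bounded. This forces $w(\theta_l)\ge0$. At all other points of the unit circle, $\operatorname{Re}G=\frac12\sum_lw(\theta_l)$, which gives the second inequality. ∎

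If $R$ is proportional to $P^\top$, then $r=\bar p$. The weight $w=|p|^2e^{3i\theta/2}/d$ is not real for small $\theta\ne0$, so no such pair satisfies (i).

The modified transfers have $w=|g|^2$ and satisfy (ii) by (3). On $\xi=0$ they make $P\Pi$ an orthogonal projection, so they are compatible in the sense of [7].

### 6.2 Convergence with the modified transfers

For $\xi\ne0$ the modified transfers have complex weights, and Theorem 2 does not apply. Convergence nevertheless holds.

**Theorem 3.** *There is an absolute constant $\varepsilon_*>0$ such that the following holds. If $\nu\sigma\le\varepsilon_*$ and $\frac12\le\omega\le1-\sigma$, then the V-cycle with the modified transfers satisfies $\rho(E_0)<1$ on every periodic grid and for every $J$. This includes $\omega=\omega^*$.*

In this subsection we assume these hypotheses and fix $|\lambda|\ge1$. The letter $C$ denotes absolute constants. We take $\varepsilon_*$ small, so that in particular $z\le1/3$ and $a\ge1/3$.

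For modes with $\theta\ne0$, we introduce

$$
N=ML,\qquad W=N/T,\qquad \Delta=2\operatorname{Re}W-1,
$$

and define $N',W',\Delta'$ from $M'$ in the same way. One step maps $N$ to $N^+=SN/(1-aN)$.

In these variables the weights become nonnegative. Put $q=|g|^2c^4$. By (3), we have $\sum qz=\tilde z/4$ and $\sum q=1-\tilde z/(8\sigma)$. The sum in (4) then reads

$$
\tilde W=\sum_{\rm children}qW',\qquad \tilde\Delta=\sum_{\rm children}q\Big(\Delta'-\frac z{2\sigma}\Big). \tag{8}
$$

A *row* is the set of all modes on one level with a given $\theta\ne0$. We call a row *stable* if $\Delta'\le z/(2\sigma)$ for all its modes. By (8), a row whose four child rows are stable has $\Delta\le0$.

**Lemma 3.** *(i) If $\Delta\le0$, no denominator vanishes in the $\nu$ steps. Moreover, $\Delta'\le0$ and $|W'|\le C/(\sigma|T|^2)$.*

*(ii) On level $0$ we have $\lambda\ne D$, $|W'|\le C/(\sigma|T|^3)$ and $\Delta'\le8z/(\nu\theta^2)$.*

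*Proof.* (i) We have $\Delta=|W|^2-|W-1|^2$, and

$$
W^+-1=\frac{(1-az)W-1}{1-aN},\qquad |S|^2=(1-az)^2-a(1-\omega)|T|^2. \tag{9}
$$

These give the identity

$$
|1-aN|^2\Delta^+=(1-az)\Delta-az-a(1-\omega)|N|^2. \tag{10}
$$

Let $\Delta\le0$. Since $\operatorname{Re}(1/T)=1/2$,

$$
|1-aN|=a|T|\,\Big|\frac1{aT}-W\Big|\ge\frac{(1-a)|T|}2\ge\frac{\sigma|T|}2 .
$$

So the step is defined, and $\Delta^+\le0$ by (10). The bound on $W'$ follows from $N^+=(S/a)\big((1-aN)^{-1}-1\big)$.

(ii) By (9), $1-|D|\ge a\sigma|T|^2/2$, which gives the first two claims. Also $|D|\le(1-az)^\nu$. Therefore

$$
2\operatorname{Re}M'-1=|M'|^2-|M'-1|^2\le-2\nu az|M'|^2 .
$$

Since $W'=M'(1+z/T)$, we obtain

$$
\Delta'\le\frac{2z|M'|}{|T|}-2\nu az|M'|^2\le\frac z{2\nu a|T|^2}.
$$

Finally, use $|T|\ge2|\theta|/\pi$. ∎

Rows with very small $\theta$ need not be stable. For them we also follow $\operatorname{Re}N$, using the symbol $m=(1+2c^2)/3$ of the linear finite element mass matrix. Summing over the two space frequencies, for $X\ge0$,

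$$
\sum c^4m=\tilde m,\qquad \sum\frac{c^2}{(1+\frac34Xm)^2}\le\frac1{(1+X/2)^2}\le\frac1{1+X}. \tag{11}
$$

Both sides of the identity equal $1-\frac83c^2s^2$. The first inequality holds because the summand is concave in $c^2\in[0,1]$ and the two values of $c^2$ add up to $1$.

**Lemma 4.** *There is an absolute constant $C_1$ such that the following holds. Let $x,\delta\ge0$, put $\delta'=2(\delta+C_1\nu\theta^2)$, and assume $\nu\delta'\le1/10$. If $\operatorname{Re}N\le z/2-xm+\delta$, then no denominator vanishes in the $\nu$ steps, and*

$$
\operatorname{Re}(e^{-3i\theta/2}N')\le\frac z2-\frac{xm}{1+\nu\omega x}+\delta',\qquad
\Delta'\le\frac{(1+4\nu\delta')\max(\Delta,0)}{(1+\frac34\nu\omega xm)^2}.
$$

*Proof.* Put $\alpha=a/(1-az/2)$, so that $\frac34\omega\le\alpha\le\omega$. Consider one step with $\operatorname{Re}N\le\ell:=z/2-t$, where $t\ge-1/10$. Then

$$
|1-aN|\ge1-a\ell=(1-az/2)(1+\alpha t)>0 .
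$$

Since $1-az\le(1-az/2)^2$, identity (10) gives

$$
\Delta^+\le\frac{\max(\Delta,0)}{(1+\alpha t)^2}. \tag{12}
$$

The number $N/(1-aN)$ lies in the disc with diameter $[-1/a,\ \ell/(1-a\ell)]$, whose center and radius are uniformly bounded. For both $S$ and $e^{-3i\theta/2}S$, the modulus and the real part equal $1-az+O(\theta^2)$. Hence $N^+$ and $e^{-3i\theta/2}N^+$ both have real part at most

$$
\frac{(1-az)\ell}{1-a\ell}+C_1\theta^2
=\frac z2-\frac t{1+\alpha t}-\frac{az^2}{4(1-a\ell)}+C_1\theta^2. \tag{13}
$$

Let $Y_i=xm/(1+i\alpha xm)$. These numbers are the iterates of $t\mapsto t/(1+\alpha t)$ starting at $xm$. By (13) and the mean value theorem, after $i$ steps we can take $t=Y_i-\epsilon_i$, where

$$
\epsilon_0=\delta,\qquad\epsilon_{i+1}=\epsilon_i(1-\epsilon_i)^{-2}+C_1\theta^2 .
$$

By induction, $\epsilon_i\le(1-\delta')^{-2i}(\delta+C_1i\theta^2)\le\delta'$ for $i\le\nu$. The first claim follows from $\alpha m\le\omega$. The second follows from (12) and

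$$
\prod_{i<\nu}\big(1+\alpha(Y_i-\epsilon_i)\big)\ge(1+\nu\alpha xm)(1-\delta')^\nu .\qquad∎
$$

*Proof of Theorem 3.* We show that no factor in (5) vanishes.

*Modes with $\theta=0$.* Their children with $\theta\ne0$ have weight zero. The other two have weights $c^2$ and $s^2$, and $|D|<1$ since $z>0$. The first half of the proof of Theorem 2 therefore applies for all $|\lambda|\ge1$.

*Modes with $\theta\ne0$.* We prove two claims by induction on the level $k$:

- no factor of (5) on level $k$ vanishes;
- if $k<J$, every row with $|\theta|\ge\pi/4$ is stable and has $|W'|\le C/\sigma$.

For $k=0$ they follow from Lemma 3(ii).

Take a row $\theta$ on level $k\ge1$, and consider the rows $\theta_j=4^{j-k}\theta$ on levels $j=0,\dots,k$. The child rows of $\theta_{j+1}$ are $\theta_j$ and three *side rows*. The side rows have frequencies of modulus at least $\pi/4$, so the induction hypothesis covers them.

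Suppose some row $\theta_j$ with $j<k$ is stable. By (8) and Lemma 3(i), all later rows have $\Delta\le0$. For $k<J$, Lemma 3(i) gives both claims. For $k=J$, the equality $M=1$ would give $\Delta=1+z>0$, so it is impossible.

We may therefore assume that none of the rows $\theta_0,\dots,\theta_{k-1}$ is stable. We show for $j=0,\dots,k$ that $\nu\theta_j^2<256\sigma$ and that, throughout the row $\theta_j$,

$$
\operatorname{Re}N\le\frac z2-x_jm+\delta_j,\qquad \Delta\le\frac{B_jx_jz}{\theta_j^2}. \tag{14}
$$

Here $x_0>0$ is chosen below, $\delta_0=\theta_0^2/2$, $B_0=3$, and

$$
x_{j+1}=\frac{4x_j}{1+\nu\omega x_j},\qquad
\delta_{j+1}=8\delta_j+C\Big(\nu\theta_j^2+\frac{|\theta_j|^3}\sigma\Big),\qquad
B_{j+1}=(1+4\nu\delta_j')B_j,
$$

with $\delta_j'$ as in Lemma 4.

Since $\theta_j^2$ grows by a factor $16$ per level,

$$
\delta_j\le\delta_j'\le C\big(\nu\theta_j^2+|\theta_j|^3/\sigma\big). \tag{15}
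$$

As long as $\nu\theta_j^2<256\sigma$, summing geometric series gives $\sum_{i\le j}\nu\delta_i'\le C\sqrt{\varepsilon_*}$. For small $\varepsilon_*$, Lemma 4 is thus applicable and $B_{j+1}\le4$, however large $j$ is.

*The first row.* Lemma 3(ii) gives $\nu\theta_0^2<16\sigma$, since the row is not stable. For $\lambda\ne1$, the value $M'$ on level $0$ results from $\nu$ steps starting at $M=\mu:=1/(1-\lambda)$.

For real $\lambda>1$ we have $\mu<0$, so $\Delta<0$ and hence $\Delta'\le0$. By continuity, $\Delta'\le0$ also at $\lambda=1$. The row would then be stable, so $\lambda\ne1$.

Put $x_0=\operatorname{Im}\mu\,\sin\theta_0+|T|^2/4$. From $N=\mu(T+z)$ and $\operatorname{Re}\mu\le1/2$ we get

$$
\operatorname{Re}N\le\frac z2-x_0+\frac{|T|^2}2,\qquad \Delta\le\frac{2x_0z}{|T|^2}.
$$

If $x_0\le0$, the row would be stable by Lemma 3(i). So $x_0>0$, and (14) holds for $j=0$.

*From one row to the next.* Let (14) hold for some $j<k$. Lemma 4 and $m\ge1/3$ give

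$$
\Delta'\le\frac{B_{j+1}x_jz}{\theta_j^2(1+\frac34\nu\omega x_jm)^2}\le\frac{4x_jz}{\theta_j^2(1+\nu x_j/8)^2}\le\frac{8z}{\nu\theta_j^2}. \tag{16}
$$

Since the row is not stable, $\nu\theta_j^2<16\sigma$. Hence $\nu\theta_{j+1}^2<256\sigma$.

In the second sum of (8), the side rows contribute at most zero. We use the first bound in (16), the relation $c^4z=c^2\tilde z/4$, and (11), and obtain

$$
\tilde\Delta\le\frac{B_{j+1}x_j\tilde z}{4\theta_j^2(1+\nu\omega x_j)}=\frac{B_{j+1}x_{j+1}\tilde z}{\theta_{j+1}^2}.
$$

By (3), the first sum of (8) can be written as

$$
\tilde N=4d(\theta_j)^3\sum_{\text{row }\theta_j}c^4e^{-3i\theta_j/2}N'+\tilde T\sum_{\text{side rows}}qW' .
$$

The side weights add up to at most $1-d(\theta_j)^2\le C\theta_j^2$. The last term therefore has modulus at most $C|\theta_j|^3/\sigma$. We also have $1-C\theta_j^2\le d(\theta_j)^3\le1$ and $x_{j+1}\le8$. Lemma 4 and (11) now give

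$$
\operatorname{Re}\tilde N\le\frac{\tilde z}2-x_{j+1}\tilde m+4\delta_j'+C\theta_j^2+\frac{C|\theta_j|^3}\sigma .
$$

This proves (14) for $j+1$.

*The last row.* We have shown $\theta^2<256\sigma$, so $|\theta|<\pi/4$ and only the first claim needs proof. If $k<J$, it follows from Lemma 4.

If $k=J$ and $M=1$, then $N=L$ and $\Delta=1+z$. The first inequality in (14) gives $x_J\le3\delta_J$. The second, together with $z\le4\sigma$ and (15), gives

$$
1\le\frac{48\sigma\delta_J}{\theta^2}\le C(\nu\sigma+|\theta|).
$$

This is false for small $\varepsilon_*$. ∎

### 6.3 Optimality of the damping parameter for the multi-level method

**Theorem 4.** *Fix $\nu$, $J$ and a periodic grid with $4\mid N_x$. The V-cycle with the modified transfers satisfies $\rho(E_0)\ge1-2\nu\omega\sigma$ for every $\omega\in(0,1]$. For $\omega=\omega^*$,*

$$
\rho(E_0)=1-2\nu\sigma+O(\sigma^2)\qquad(\sigma\to0).
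$$

*The constant in the remainder may depend on $\nu$, $J$ and the grid.*

*Proof.* The function $\sin(j\pi/2)$ has $z=2\sigma$ and is annihilated by $R$. It is thus an eigenvector with eigenvalue $(1-2\omega\sigma/(1+2\sigma))^\nu\ge1-2\nu\omega\sigma$.

For the upper bound we use an induction of McCormick's type [9], to first order in $\sigma$. By Lemma 1 we may take $\nu_2=0$. By (1) and (9),

$$
|D|^2=1-4\nu\sigma Q+O(\sigma^2),\qquad Q=2s^2+\frac{|T|^2}{2-\sqrt2}.
$$

*(i) The subspace $\theta\ne0$.* We first show

$$
\|x\|^2\le\|P^*x\|^2+\langle Qx,x\rangle. \tag{17}
$$

In time, $P^*$ averages blocks of four values. The corresponding inequality holds because $2-\sqrt2$ is the smallest positive eigenvalue of the Laplacian of a path with four vertices. In space it follows from

$$
|c^2x_1+s^2x_2|^2+(2s^2-1)|x_1|^2+(2c^2-1)|x_2|^2=|s^2x_1+c^2x_2|^2 .
$$

The two combine because $I-U\otimes V\le(I-U)\otimes I+I\otimes(I-V)$ for $0\le U,V\le I$.

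The symbols of $P^*$ and $\Pi$ are $gc^2$ and $gc^2(L/T)/(\tilde L/\tilde T)$. Both are zero when $\tilde T=0$. Thus $\Pi-P^*=O(\sigma)$, and this difference has no component on coarse modes with $\tilde\xi=0$. On all other coarse modes, $I-P^*P$ has the positive symbol $\frac12\sin^2(\tilde\xi/2)$, which does not depend on $\sigma$.

Let $\|u\|=1$, $x=Du$ and $v=(I-E_{k+1})\Pi x$. Expanding $\|x-Pv\|^2$ gives

$$
\begin{aligned}
\|E_ku\|^2={}&\|x\|^2-\|\Pi x\|^2+\|E_{k+1}\Pi x\|^2\\
&+2\operatorname{Re}\langle(\Pi-P^*)x,v\rangle-\langle(I-P^*P)v,v\rangle .
\end{aligned}
$$

By Young's inequality, the second line is at most $O(\sigma^2)$. Assume $\|E_{k+1}\|^2\le1-4\nu\sigma+O(\sigma^2)$, which holds for $E_J=0$. Then (17) gives

$$
\|E_ku\|^2\le1-4\nu\sigma\big(\langle Qx,x\rangle+\|P^*x\|^2\big)+O(\sigma^2)\le1-4\nu\sigma+O(\sigma^2).
$$

*(ii) The subspace $\theta=0$.* Here $w=c^2$. By Lemma 1, we can replace the symbols of both $P$ and $\Pi$ by $c$ without changing the spectrum. Then $\Pi=P^*$ and $P^*P=I$. Inequality (17) still holds, since

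$$
\big|cx_1+|s|x_2\big|^2+(2s^2-1)|x_1|^2+(2c^2-1)|x_2|^2=\big||s|x_1+cx_2\big|^2 .
$$

The same induction applies. ∎

With the modified transfers, $\omega^*$ is therefore optimal to first order for the whole V-cycle on a fixed hierarchy. As $\sigma\to0$, its rate $-\ln\rho(E_0)$ is asymptotically at least twice that of $\omega=1/2$.

## 7 Conclusion

With the standard transfers, the optimized damping parameter makes periodic cycles with enough levels diverge for small $\sigma$. This is the regime in which it improves the smoother most, and passing to the W-cycle does not remove the instability. The positivity criterion of Theorem 2 leads to a remedy that only shortens the prolongation stencil in time. With it, the V-cycle converges at every depth for small $\nu\sigma$, and attains the predicted gain to first order on each fixed hierarchy.

Two questions remain open. We have not shown that the remainder in Theorem 4 is uniform in the hierarchy. We also do not know whether the assumption $\nu\sigma\le\varepsilon_*$ in Theorem 3 can be removed.
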